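# A Threshold for Generic Internal Quadratic Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discrete-time plants with $p$ disturbances and $m$ regulated outputs under block-diagonal proper rational control. The plants have no feedthrough from actuators to sensors, and at least as many states as actuators. From the sizes of the control stations we compute a number $\omega$, and a margin $\delta$ that does not grow with the number of stations. If $m\le\omega-\delta$, almost every plant has the same closed-loop maps as under centralized control, and so is internally quadratically invariant. If $m\ge\omega+\delta$, and there are at least $m$ actuators and $p$ sensors, almost every plant has a nonconvex set of closed-loop maps. The equality with centralized control also holds under internal stability, provided that $m\le\omega-4\delta$ and one station has more than $p$ sensors.

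## 1 Introduction

A large plant is often controlled by many stations, each of which reads a few sensors and drives a few actuators. The disturbances may be far fewer than the stations, as when a structure with many local controllers is shaken by a few machines. We ask when the stations, without communicating, can achieve everything that a central controller can.

Lessard and Lall [11] call a problem *internally quadratically invariant* if it has the same closed-loop maps as some quadratically invariant (QI) problem. Their examples come from exact redundancies among sensors or actuators, and one might expect the property to be exceptional. We show that it is typical on one side of an explicit threshold.

Suppose station $i$ has $a_i$ actuators and $s_i$ sensors, and there are $p$ disturbances. Define

$$\sigma_i=\min(s_i,p),\qquad e_i=\max(0,\,a_i+\sigma_i-p),\qquad \omega=\frac1p\sum_i e_i\sigma_i,\qquad \delta=p+\max_i e_i. \tag{1}$$

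Consider proper rational controllers, and plants with $m$ regulated outputs, a strictly proper map from actuators to sensors, and at least as many states as actuators. We prove the following for almost every such plant.

- If $m\le\omega-\delta$, every proper closed-loop map is achievable, and the controller is found by solving linear equations.
- If $m\le\omega-4\delta$ and some station has more than $p$ sensors, every stable closed-loop map is achievable with internal stability. The plant may be unstable.
- If $m\ge\omega+\delta$, no controller of any order achieves the zero map. If there are also at least $m$ actuators and $p$ sensors, the set of closed-loop maps is not convex.

Section 2 fixes the setting, and Section 3 interprets $\omega$ and introduces an example. Section 4 proves the results, which are collected in Theorem 13. Section 5 returns to the example and shows that the threshold depends on causality.

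**Prior Work.** Rotkowitz and Lall [16, 17] showed that quadratic invariance makes the set of closed-loop maps affine. Lessard and Lall [11, 12] enlarged the class by removing redundant inputs and outputs. They later proved that quadratic invariance is necessary for convexity when $P_{12}$ is left-invertible and $P_{21}$ is right-invertible, and identified the remaining case as unresolved [13]. Our results concern that case. Shin and Lall [18] study individual closed-loop sets by elimination, and Asghari and Nayyar [1] exploit actuators that can substitute for one another.

Our construction writes the controller as a ratio of structured factors, as in the work of Furieri et al. [6, 7]. We impose the linear relation between the factors only on the range of $P_{21}$. The resulting cancellations resemble interference alignment and neutralization [4, 8]. Park and Sahai [14] developed the view of decentralized controllers as relays. The use of one station to stabilize what the others leave behind goes back to Corfmat and Morse [5].

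Dimension counts decide generic feasibility in pole placement [15] and interference alignment [4, 19]. The difficulty here is that the controller order is unbounded while the plant order is fixed, so the equations are not obviously independent. Lemma 10 proves that they are. It was suggested by the theory of free rational curves [10, §II.3], but does not rely on that theory.

## 2 Preliminaries

Let $\lambda$ be the unit delay and $\mathbb D$ the closed unit disc. Write $\mathcal R$ for the real rational functions of $\lambda$. The ring $\mathcal R_{\rm pr}$ of proper functions consists of those with no pole at $0$, and the ring $\mathcal R_{\rm st}$ of stable functions consists of those with no pole in $\mathbb D$. Both are principal ideal domains. Hence a proper matrix with full row rank at $0$ has a proper right inverse, and a stable matrix with full row rank throughout $\mathbb D$ has a stable right inverse.

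The plant is

$$x^+=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w, \tag{2}$$

where $x,w,z,u,y$ have dimensions $\nu,p,m,n_u,n_y$. Its transfer matrix $P$ has the usual blocks $P_{11},P_{12},P_{21},P_{22}$, and $P_{22}$ is strictly proper. We assume throughout that $\nu\ge n_u$.

The actuators and sensors are partitioned among $N$ stations, with $a_i,s_i\ge1$. The constraint $S$ consists of all $K=\operatorname{diag}(K_1,\dots,K_N)$ with $K_i\in\mathcal R_{\rm pr}^{a_i\times s_i}$. Put

$$f(P,K)=P_{11}+P_{12}K(I-P_{22}K)^{-1}P_{21},\qquad f(P,S)=\{f(P,K)\mid K\in S\}.$$

A controller is **stabilizing** if its minimal realization gives a stable closed-loop state matrix. When $A$ is stable, this holds exactly when $K(I-P_{22}K)^{-1}$ is stable.

A pair $(P,S)$ is QI if $KP_{22}K\in S$ for all $K\in S$. Following [11], it is **internally QI** if $f(P,S)=f(P',S')$ for some QI pair $(P',S')$. We require $P'_{22}$ to be strictly proper and $S'$ to be a frequency aligned subspace of proper controllers. These are the hypotheses under which $f(P',S')$ is affine [16]. The centralized constraint, which admits every proper controller, always qualifies.

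A property holds for **almost every plant** if it fails only on a Lebesgue null set of the matrices in (2). A property of constant complex matrices is **generic** if it holds outside a proper algebraic subset. Almost every plant has injective $B_2$. Therefore any generic property holds for $(D_{21},C_2B_2,D_{12})$ for almost every plant.

We will use the following balancing lemma twice.

**Lemma 1.** *Let $0\le c_i\le c$, and let $0\le\sigma_i\le p$ be integers. There are sets $I_i\subset\{1,\dots,p\}$ with $|I_i|=\sigma_i$ such that, for every $l$, the load $\sum_{i:\,l\in I_i}c_i$ is within $c$ of $\frac1p\sum_i c_i\sigma_i$.*

**Proof.** Choose the sets in turn, each time taking the $\sigma_i$ indices with the smallest current loads. By induction, no two loads ever differ by more than $c$. Their final mean is $\frac1p\sum_i c_i\sigma_i$. ∎

## 3 Effective Actuation

**Definition 2.** *The number $\omega$ in (1) is the **effective actuation** of the stations. The stations are **trim** if $s_i\le p<a_i+s_i$ for every $i$.*

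Any collection of stations can be made trim, without changing $\omega$ or $\delta$, by discarding the stations with $e_i=0$ and keeping $\sigma_i$ sensors at each of the others. Trim stations satisfy $a_i+s_i\le\delta$.

To interpret $\omega$, imagine that a trim station measures $s_i$ of the $p$ disturbances directly. Against each of these it supplies $a_i$ free inputs. Each of the other $p-s_i$ disturbances reaches it through the actions of other stations, and cancelling this effect costs $s_i$ equations. Its net contribution per disturbance is

$$\frac{s_ia_i-(p-s_i)s_i}{p}=\frac{e_is_i}{p}.$$

As an example, take $m=p=3$ and six stations with $a_i=s_i=2$. The block of $D_{21}$ for each station is $I_3$ with one row deleted, and each row is deleted at exactly two stations. Let

$$\begin{bmatrix}D_{12}\\ C_2B_2\end{bmatrix}=\left[\frac1{k+l}\right]_{1\le k\le15,\ 1\le l\le12}, \tag{3}$$

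and let the plant be otherwise arbitrary. Every minor of this Cauchy matrix is nonzero. Thus $P_{22}$ is invertible and is not block diagonal. The problem is minimal in the sense of [11] and is not QI, so by [11, Theorem 18] no input or output transformation makes it QI. We will see in Section 5 that it is nevertheless internally QI.

## 4 Reduction to the Centralized Problem

We first construct causal controllers, then add stability, and then prove the converse.

### 4.1 Causal Reduction

Let $H,G,J$ have sizes $n_y\times p$, $n_y\times n_u$ and $m\times n_u$. Let $\Theta$ and $V$ be block diagonal, with blocks of sizes $s_i\times s_i$ and $a_i\times s_i$. Define

$$\mathcal L(\Theta,V)=(MH,\ JVH),\qquad\text{where } M=\Theta-GV. \tag{4}$$

A constant triple $(H,G,J)$ is **solvable** if the linear map $\mathcal L$ is onto $\mathbb C^{n_y\times p}\oplus\mathbb C^{m\times p}$.

The next theorem needs no genericity. It allows weights $W_1,W_2$ of any compatible sizes, so that $z$ and $w$ may have more than $m$ and $p$ components.

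**Theorem 3.** *Suppose $P_{12}=W_1J$, $P_{21}=HW_2$ and $P_{22}=\lambda G$, with all factors proper. If $(H,G,J)$ is solvable at $\lambda=0$, then*

$$f(P,S)=\{P_{11}+W_1TW_2\mid T\in\mathcal R_{\rm pr}^{m\times p}\}.$$

*This is also the centralized set of closed-loop maps, so $(P,S)$ is internally QI.*

**Proof.** Every centralized closed-loop map has the displayed form. Conversely, let $T$ be proper. The matrix of $\mathcal L$ has a proper right inverse, so there are proper $\Theta,V$ with $\mathcal L(\Theta,V)=(0,T)$. Put

$$K=V(I+\lambda\Theta)^{-1}\in S.$$

Then $(I-P_{22}K)(I+\lambda\Theta)H=(I+\lambda M)H=H$. It follows that $K(I-P_{22}K)^{-1}H=VH$, and so $f(P,K)=P_{11}+W_1TW_2$. ∎

Thus a rank test on the leading coefficients reduces the problem to unconstrained model matching.

**Lemma 4.** *If the stations are trim and $\omega\ge m+\delta$, then a generic triple is solvable.*

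**Proof.** It suffices to find one solvable triple. Apply Lemma 1 with $c_i=a_i+s_i$ and $c=\delta$. The mean load is $\omega+n_y$, so every load is at least $m+n_y$. Equivalently,

$$\sum_{i:\,l\in I_i}a_i\ \ge\ m+\sum_{i:\,l\notin I_i}s_i\qquad\text{for } l=1,\dots,p. \tag{5}$$

Let the block $H_i$ consist of the rows of the identity indexed by $I_i$. Choose $\left[\begin{smallmatrix}J\\G\end{smallmatrix}\right]$ with all minors nonzero.

Column $l$ of $\mathcal L(\Theta,V)$ involves one column of $\Theta_i$ and one column of $V_i$ for each $i$ with $l\in I_i$. Different values of $l$ involve disjoint unknowns. The equations at the sensors of these stations can be met by choosing $\Theta$. The coefficient matrix of the remaining equations is, up to signs, a submatrix of $\left[\begin{smallmatrix}J\\G\end{smallmatrix}\right]$. By (5) it has at least as many columns as rows, so it has full row rank. ∎

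### 4.2 Reduction with Internal Stability

The controller of Theorem 3 may leave unstable hidden modes, at the zeros of $\det(I+\lambda M)$. We will stabilize them with one extra scalar loop, whose measurement we keep free of the disturbance.

If $(H,G,J)$ is solvable, then $H$ has rank $p$. Whenever $MH=0$, the matrix $M$ induces a map $\bar M$ on $\mathbb C^{n_y}/\operatorname{range}H$. Let $h$ be the last row of $J$, let $g\in\mathbb C^{n_y}$, and for $(\Theta,V)\in\ker\mathcal L$ define

$$\chi(\tau)=\det(I+\tau M),\qquad \psi(\tau)=hV\operatorname{adj}(I+\tau M)\,g .$$

Then $\chi(\tau)=\det(I+\tau\bar M)$. Its degree is at most $n_y-p$, with equality exactly when $\bar M$ is invertible. We call $(H,G,J,g)$ **regular** if the triple is solvable and some element of $\ker\mathcal L$ gives coprime $\chi,\psi$ with $\deg\chi=n_y-p$.

**Lemma 5.** *If the stations are trim and $\omega\ge m+2\delta$, then a generic quadruple is regular.*

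**Proof.** Let $\mathcal I$ be the set of $(H,G,J,g,\Theta,V)$ with $\mathcal L(\Theta,V)=0$ and $\operatorname{rank}VH=p$. For fixed $(H,g,\Theta,V)$, the equations $GVH=\Theta H$ and $JVH=0$ define an affine space of constant dimension. So $\mathcal I$ is an affine bundle over a Zariski open subset of a vector space, and is irreducible. We exhibit two nonempty Zariski open subsets of $\mathcal I$.

The first consists of the points where $\mathcal L$ is onto. Apply Lemma 4 with $p$ extra rows $J'$ appended to $J$, and solve $MH=0$, $JVH=0$, $J'VH=I$. This gives such a point.

The second consists of the points where $\deg\chi=n_y-p$ and $\chi,\psi$ are coprime. To construct one, let $\Theta$ be diagonal with distinct entries. Let $V$ have no zero column and have rank $r=\sum_i\min(a_i,s_i)$. Since $e_is_i\le\delta\min(a_i,s_i)$ and $\omega>\delta$, we have $r>p$.

For each $\rho\in\mathbb C$, the subspace $(\Theta-\rho I)\ker V$ has codimension at least $p+1$. The matrices $H$ whose range meets it nontrivially therefore form a set of codimension at least two. Hence we can choose $H$ with $\operatorname{rank}VH=p$ and

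$$\operatorname{range}H\cap(\Theta-\rho I)\ker V=0\qquad\text{for every }\rho\in\mathbb C. \tag{6}$$

Choose $G$ with $GVH=\Theta H$. Let $\bar V$ be the map from $\mathbb C^{n_y}/\operatorname{range}H$ to $\mathbb C^{n_u}/\operatorname{range}VH$ induced by $V$.

The pair $(\bar V,\bar M)$ is observable. Otherwise an unobservable eigenvector has a representative $v\ne0$ with $Vv=0$ and $(\Theta-\rho I)v\in\operatorname{range}H$. By (6), $v$ is an eigenvector of $\Theta$, and so is a multiple of a coordinate vector. This is impossible because $V$ has no zero column.

Adding to $G$ a matrix that annihilates $VH$ changes $\bar M$ by an arbitrary output injection through $\bar V$. We may therefore give $\bar M$ distinct nonzero eigenvalues, keeping observability. Choose $h$ with $hVH=0$ such that $hV$ is nonzero on each eigenvector of $\bar M$. Choose $g$ whose class has a nonzero component along each eigenvector, and let the other rows of $J$ be zero. Then $\psi$ is nonzero at every root of $\chi$, as required.

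By irreducibility the two open sets meet. Near a common point, $\ker\mathcal L$ varies continuously with the triple, so the regular quadruples contain a Euclidean open set. They form a constructible set, and hence contain a nonempty Zariski open set. ∎

Now consider a plant with a stable state matrix and an extra scalar loop $(u_0,y_0)$, of the form

$$\begin{aligned} z&=P_{11}w+Ju+J_0u_0,\\ y&=Hw+\lambda(Gu+gu_0),\\ y_0&=\lambda(h_0w+hu+g_0u_0),\end{aligned} \tag{7}$$

where all coefficients are stable. Put $\hat J=\left[\begin{smallmatrix}J\\h\end{smallmatrix}\right]$, and form $\mathcal L$ from $(H,G,\hat J)$.

**Lemma 6.** *Suppose that:*

*a) at every $\lambda\in\mathbb D$, the triple $(H,G,\hat J)$ is solvable, and each equation $\mathcal L(\Theta,V)=(0,\hat T)$ has a solution with $\det(I+\lambda M)\ne0$;*

*b) at $\lambda=0$, the quadruple $(H,G,\hat J,g)$ is regular.*

*Then every $T\in\mathcal R_{\rm st}^{m\times p}$ is the closed-loop map of (7) for a stabilizing controller $u=Ky$, $u_0=k_0y_0$, with $K\in S$ and $k_0$ proper.*

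**Proof.** By (a), $\mathcal L$ has a stable right inverse $\mathcal L^+$. Hence there is a stable solution $v_0=(\Theta^0,V^0)$ of

$$MH=0,\qquad JVH=T-P_{11},\qquad hVH=-h_0. \tag{8}$$

Write $M^0=\Theta^0-GV^0$. The function $\det(I+\lambda M^0)$ equals $1$ at $0$. It has finitely many zeros $\lambda_k$ in $\mathbb D$.

*Choosing a direction.* At each $\lambda_k$, use (a) to choose a constant solution $v^{(k)}$ of (8) with $\det(I+\lambda_kM)\ne0$. At $0$, choose a kernel element $v_*$ that witnesses (b). These are Zariski open conditions on affine spaces, so we may make real choices at real points and conjugate choices at conjugate points.

Let $q$ be a real polynomial with $q(0)=v_*$ and $q(\lambda_k)=v^{(k)}-v_0(\lambda_k)$. Then

$$v_1=(\Theta^1,V^1)=(I-\mathcal L^+\mathcal L)q$$

is stable, lies in $\ker\mathcal L$, and has the same values at these points. Write $M^1=\Theta^1-GV^1$. Every pair $(\Theta,V)=v_0+tv_1$ solves (8). For this pair, define polynomials in $t$ over $\mathcal R_{\rm st}$ by

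$$\Delta(t)=\det(I+\lambda M),\qquad \Gamma(t)=\lambda hV\operatorname{adj}(I+\lambda M)\,g.$$

At every point of $\mathbb D$, either $\Delta(0)$ or $\Delta(1)$ is nonzero.

*Choosing $t$.* Substitute $t=\tau/\lambda$. The two polynomials become

$$\det(I+\lambda M^0+\tau M^1),\qquad h(\lambda V^0+\tau V^1)\operatorname{adj}(I+\lambda M^0+\tau M^1)\,g.$$

Both have stable coefficients, and the first has degree at most $\operatorname{rank}M^1\le n_y-p$ in $\tau$. At $\lambda=0$ they equal the polynomials $\chi(\tau)$ and $\tau\psi(\tau)$ belonging to $v_*$. These are coprime, and $\chi$ has degree $n_y-p$. The resultant is therefore nonzero at $\lambda=0$. So $\Delta$ and $\Gamma$ are coprime in $\mathcal R[t]$.

Clearing denominators in a Bézout identity shows that the ideal they generate in $\mathcal R_{\rm st}[t]$ contains a nonzero $\rho\in\mathcal R_{\rm st}$. At each of the finitely many zeros of $\rho$ in $\mathbb D$, only finitely many $t$ make $\Delta(t)$ vanish. Fix any other real $t$. Then $\Delta$ and $\Gamma$ have no common zero in $\mathbb D$. (This way of obtaining coprime values is standard; see [3].)

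*Closing the extra loop.* Since $\Delta=1$ at $\lambda=0$, there are stable $q_1,q_2$ with $q_1\Delta-\lambda q_2\Gamma=1$. Put

$$\hat V=\operatorname{diag}(V,\ q_2),\qquad \hat\Theta=\operatorname{diag}(I+\lambda\Theta,\ q_1+\lambda g_0q_2),\qquad \hat K=\hat V\hat\Theta^{-1}.$$

The controller $\hat K$ has the required structure, and it is proper because $\hat\Theta(0)=I$. With $P$ denoting the whole plant (7),

$$\hat\Theta-P_{22}\hat V=\begin{bmatrix}I+\lambda M&-\lambda gq_2\\-\lambda hV&q_1\end{bmatrix}.$$

Its determinant is $q_1\Delta-\lambda q_2\Gamma=1$. Thus $\hat K(I-P_{22}\hat K)^{-1}=\hat V(\hat\Theta-P_{22}\hat V)^{-1}$ is stable, and $\hat K$ is stabilizing. Finally, (8) gives

$$(\hat\Theta-P_{22}\hat V)\begin{bmatrix}H\\0\end{bmatrix}=\begin{bmatrix}H\\\lambda h_0\end{bmatrix}=P_{21}.$$

The closed-loop map is therefore $P_{11}+JVH=T$. ∎

**Theorem 7.** *Suppose $\omega\ge m+4\delta$ and some station has more than $p$ sensors. For almost every plant, every $T\in\mathcal R_{\rm st}^{m\times p}$ equals $f(P,K)$ for a stabilizing $K\in S$.*

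**Proof.** Say $s_1>p$. Almost every plant is controllable from the first actuator of station 1 and observable from its first sensor. Close a scalar stabilizing loop between them. We may give this preliminary controller rational coefficients, so it suffices to treat the plants stabilized by one fixed preliminary controller. Let $A'$ be the resulting stable state matrix.

Let $u_0$ be an additive input at the same actuator. Since $s_1>p$, some nonzero combination $y_0$ of the sensors of station 1 has no feedthrough from $w$. For almost every plant, this combination involves a sensor other than the first. Trim the other stations, and call the result the *retained* stations. We now have a plant of the form (7), and we verify the hypotheses of Lemma 6.

*The failure set of (a).* For each retained station $j$, form a triple for the other retained stations, appending to $\hat J$ the rows of $G$ that belong to the sensors of $j$. This triple has at most $m+1+p$ output rows. Each station contributes at most $\delta-p$ to $\omega$, so its effective actuation is at least

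$$\omega-2(\delta-p)\ge(m+1+p)+2\delta.$$

Apply Lemma 5, fixing a generic value of its vector $g$. We obtain a nonzero polynomial $\pi_j$ in the entries of this triple. Wherever $\pi_j\ne0$, the triple is solvable and has a kernel element with $\bar M$ invertible.

Suppose $\pi_j\ne0$ at $(H,G,\hat J)(\lambda)$. Then the full map $\mathcal L$ is onto even with $\Theta_j=0$ and $V_j=0$, because the equations at the sensors of $j$ have been included as outputs. For a solution of $\mathcal L(\Theta,V)=(0,\hat T)$ with these blocks zero, $\det(I+\lambda M)$ equals the corresponding determinant for the smaller triple. Adding $t$ times the kernel element makes it a polynomial in $t$ that is nonzero when $\lambda\ne0$, by invertibility of that element's $\bar M$. At $\lambda=0$ the determinant is $1$. So (a) holds at $\lambda$.

Thus (a) can fail only on the common zero set $Z$ of the $\pi_j$. The polynomial $\pi_j$ does not involve block row $j$ of $H$, or block column $j$ of $G$ or $\hat J$. Every variable is therefore absent from some $\pi_j$. These polynomials have no common factor, so $Z$ has codimension at least two.

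*Avoiding $Z$.* Let $\theta$ consist of the retained rows of $C_2$ and $D_{21}$, the retained columns of $D_{12}$, and the row that expresses $y_0$ in terms of $x$. Fix the remaining plant data, with $B_2$ injective. These fixed data determine $A'$.

Let $B_{\rm ret}$ be the retained columns of $B_2$. When $I-\lambda A'$ is invertible, let $X(\lambda)$ be the plant-state rows of $(I-\lambda A')^{-1}\left[\begin{smallmatrix}B_{\rm ret}\\0\end{smallmatrix}\right]$. This matrix is injective. Indeed, if $X(\lambda)u=0$, the state equation shows that $B_{\rm ret}u$ is a multiple of the first column of $B_2$, which forces $u=0$.

The rows of $G$ and $h$ are free rows multiplied by $X(\lambda)$, while $H$ and $J$ have free constant terms. Hence $\theta\mapsto(H,G,\hat J)(\lambda)$ is affine and onto, over $\mathbb C$. The complex pairs $(\theta,\lambda)$ that are mapped into $Z$ therefore form a set of dimension at most $\dim\theta-1$. For $\theta$ outside a proper algebraic set, (a) holds throughout $\mathbb D$.

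At $\lambda=0$, injectivity of $B_2$ makes $g$ free as well, so (b) holds for generic $\theta$ by Lemma 5. Fubini's theorem gives both hypotheses for almost every plant. Adding the preliminary controller to the controller from Lemma 6 gives the required $K\in S$. ∎

### 4.3 The Converse

Fix $K\in S$. Take a minimal realization of each $K_i$, with state $\xi_i$ of dimension $d_i$ and system matrix

$$\Phi_i=\begin{bmatrix}A_{Ki}&B_{Ki}\\C_{Ki}&D_{Ki}\end{bmatrix}.$$

Put $d=\sum_i d_i$, and let $A_K,B_K,C_K,D_K$ be the corresponding block-diagonal matrices. Let $\mathcal V\subset\mathbb R^{\nu+d}$ be the closed-loop subspace reachable from $w$, and put $\alpha=\dim\mathcal V$.

We first bound the controller orders in terms of $\alpha$. Let $\mathcal N=\{i\mid s_i\le p\}$, and let

$$\ell=\frac1p\sum_{i\in\mathcal N}e_is_i+\max_i e_i .$$

**Lemma 8.** *For generic $D_{21}$, every $K\in S$ satisfies $\sum_{i\in\mathcal N}e_id_i\le\ell\alpha$.*

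**Proof.** Write $H=D_{21}$. We claim that for generic $H$, every subspace $U\subset\mathbb C^p$ satisfies

$$\sum_{i\in\mathcal N}e_i\,(s_i-\dim H_iU)\le\ell\,(p-\dim U). \tag{9}$$

The pairs $(H,U)$ that violate (9) form a Zariski closed set. Since Grassmannians are projective, so do the matrices $H$ that violate it for some $U$. It is enough to find one $H$ for which (9) holds.

Apply Lemma 1 to $\mathcal N$ with $c_i=e_i$, and let $H_i$ select the coordinates in $I_i$. Every load is at most $\ell$. Given $U$, choose a set $Q$ of $\dim U$ coordinates onto which $U$ projects bijectively. Then $s_i-\dim H_iU\le|I_i\setminus Q|$. Summing the loads outside $Q$ proves (9).

Now take a generic $H$, so that also $\operatorname{rank}H_i=s_i$ for $i\in\mathcal N$. Use the variable $\zeta=1/\lambda$. The map from $w$ to the closed-loop state is strictly proper and has McMillan degree $\alpha$. It has a right polynomial fraction with a column-reduced denominator $D(\zeta)$, whose column degrees $\kappa_1\le\dots\le\kappa_p$ sum to $\alpha$ [9, Ch. 6]. Let $b_1,\dots,b_p$ be the leading column coefficients of $D$, and let $U_r=\operatorname{span}(b_1,\dots,b_r)$.

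Multiply the closed-loop maps from $w$ to $y_i$ and to $u_i$ by $D$. This gives polynomial matrices $Y_i$ and $K_iY_i$. Column $l$ of $Y_i$ has degree at most $\kappa_l$, and its coefficient of $\zeta^{\kappa_l}$ is $H_ib_l$.

For $i\in\mathcal N$, let $Q_i$ be the set of the $s_i$ indices $l$ at which $\dim H_iU_l$ increases. These columns of $Y_i$ form a nonsingular polynomial denominator for $K_i$, whose determinant has degree $\sum_{l\in Q_i}\kappa_l$. With $\kappa_0=0$, it follows that

$$d_i\le\sum_{l\in Q_i}\kappa_l=\sum_{r=0}^{p-1}(\kappa_{r+1}-\kappa_r)(s_i-\dim H_iU_r).$$

Multiply by $e_i$, sum over $\mathcal N$, and apply (9). The result is at most $\ell\sum_r(\kappa_{r+1}-\kappa_r)(p-r)=\ell\alpha$. ∎

Next we linearize the equation $f(P,K)=0$. Put

$$\Phi_P=\begin{bmatrix}A&B_1\\C_1&D_{11}\end{bmatrix},\qquad E=\begin{bmatrix}B_2\\D_{12}\end{bmatrix},\qquad F=\begin{bmatrix}C_2&D_{21}\end{bmatrix}.$$

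The closed-loop map $(x,w,\xi)\mapsto(x^+,z,\xi^+)$ has the matrix

$$\Phi=\begin{bmatrix}\Phi_P+ED_KF&EC_K\\B_KF&A_K\end{bmatrix}=\begin{bmatrix}\Phi_P&0\\0&0\end{bmatrix}+\sum_iE_i\Phi_iF_i. \tag{10}$$

Here $F_i$ sends $(x,w,\xi)$ to $(\xi_i,y_i)$. The map $E_i$ sends $(\xi_i,u_i)$ to $(Eu,\xi)$, with the components of the other stations set to zero.

We label blocks by $o$ for the plant coordinates $(x,w)$ or $(x,z)$, by $\xi$ for the controller state, and by $X$ for the whole state $(x,\xi)$. A dot stands for all coordinates. If $f(P,K)=0$, then

$$\Phi(\mathcal V\oplus\mathbb R^p)\subset\mathcal V\oplus0. \tag{11}$$

**Definition 9.** *Suppose $f(P,K)=0$. A **multiplier** is a linear map $\Omega$ from the $(x,z,\xi)$-space to the $(x,w,\xi)$-space that has range in $\mathcal V\oplus\mathbb R^p$, vanishes on $\mathcal V\oplus0$, and satisfies*

$$(\Phi\Omega)_{XX}=(\Omega\Phi)_{XX}. \tag{12}$$

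*It is **stationary** if $F_i\Omega E_i=0$ for every $i$.*

**Lemma 10.** *For almost every plant, and every $K\in S$ with $f(P,K)=0$, the only stationary multiplier is zero.*

**Proof.** *Varying the plant.* Fix $d_1,\dots,d_N$ and $\alpha$. The triples consisting of a plant, a controller realization and a subspace $\mathcal V$ that satisfy (11) form a semialgebraic set. It is a finite union of smooth manifolds [2, §2.9]. There are countably many choices of dimensions. By Sard's theorem, almost every plant is a regular value of the projection from every one of these manifolds.

Fix such a plant and a solution $K$. Every variation of the plant is then the derivative of a smooth curve of solutions $(\Phi(t),\mathcal V(t))$ of (11). Write $\mathcal V(t)=Y(t)\mathcal V$, where $Y(t)$ is a change of state coordinates with $Y(0)=I$. Extend $Y(t)$ by the identity on $w$ and $z$.

For any multiplier $\Omega$, the map $\Omega Y(t)^{-1}\Phi(t)Y(t)$ has range in $\mathcal V\oplus\mathbb R^p$ and vanishes on that subspace. Its trace is therefore zero. Differentiate at $t=0$. The terms containing $\dot Y$ cancel by (12), which leaves $\operatorname{tr}(\Omega\dot\Phi)=0$.

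If $\Omega$ is stationary, the variations $\dot\Phi_i$ contribute nothing to this trace. Varying $\Phi_P$, $E$ and $F$ in turn in (10), we find that every stationary multiplier satisfies

$$\Omega_{oo}=0,\qquad C_K\Omega_{\xi o}=0,\qquad \Omega_{o\xi}B_K=0. \tag{13}$$

*Shifting a multiplier.* For a stationary $\Omega$, define $\Omega'$ by

$$\Omega'_{X\cdot}=\Phi_{X\cdot}\Omega,\qquad \Omega'_{\cdot X}=\Omega\Phi_{\cdot X},\qquad \Omega'_{wz}=0.$$

The first two formulas agree on their overlap by (12). The range and kernel conditions for $\Omega'$ follow from (11). Both sides of (12) for $\Omega'$ equal $\Phi_{X\cdot}\Omega\Phi_{\cdot X}$. So $\Omega'$ is a multiplier.

We check that it is stationary. The $\xi_i$ rows of $F_i\Omega'E_i$ are $\begin{bmatrix}A_{Ki}&B_{Ki}\end{bmatrix}F_i\Omega E_i=0$. Its $\xi_i$ columns are $F_i\Omega E_i\left[\begin{smallmatrix}A_{Ki}\\C_{Ki}\end{smallmatrix}\right]=0$. The remaining block is a block of $F\Omega'_{oo}E$. By (10) and (13), $(\Phi\Omega)_{oo}$ and $(\Omega\Phi)_{oo}$ are both zero, so $\Omega'_{oo}=0$.

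*Using minimality.* We have $\Omega'_{\xi o}=A_K\Omega_{\xi o}$ and $\Omega'_{o\xi}=\Omega_{o\xi}A_K$. Applying (13) to repeated shifts gives

$$C_KA_K^k\Omega_{\xi o}=0,\qquad \Omega_{o\xi}A_K^kB_K=0\qquad\text{for all }k\ge0.$$

The controller is observable and controllable, so $\Omega_{\xi o}$ and $\Omega_{o\xi}$ vanish for every stationary multiplier. It follows that $0=\Omega'_{x\xi}=B_2C_K\Omega_{\xi\xi}$ and $\Omega'_{\xi\xi}=A_K\Omega_{\xi\xi}$. Since $B_2$ is injective, repeated shifts give $C_KA_K^k\Omega_{\xi\xi}=0$ for all $k$. Hence $\Omega=0$. ∎

**Theorem 11.** *If $\omega\le m-\delta$, then $0\notin f(P,S)$ for almost every plant.*

**Proof.** Take a plant for which Lemmas 8 and 10 hold, and suppose $f(P,K)=0$. We will show by counting that a nonzero stationary multiplier exists.

Put $\beta=\nu+d-\alpha$. The range and kernel conditions leave $(\alpha+p)(\beta+m)$ free parameters in $\Omega$. Both sides of (12) are maps from $\mathbb R^{\nu+d}/\mathcal V$ to $\mathcal V$, so (12) imposes at most $\alpha\beta$ conditions. The space of multipliers has dimension at least

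$$mp+m\alpha+p\beta=mp+p(\nu+d)+(m-p)\alpha. \tag{14}$$

To count the stationarity conditions, we use the following fact. For any square matrix $\tilde A$, the map

$$(\Pi,\Lambda)\mapsto\Pi A_{Ki}+\Lambda C_{Ki}-\tilde A\Pi \tag{15}$$

is onto. Indeed, a matrix $R$ that annihilates its range under the trace pairing satisfies $C_{Ki}R=0$ and $A_{Ki}R=R\tilde A$. Observability then gives $R=0$.

Let $i\in\mathcal N$. The matrix $\Psi=F_i\Omega E_i$ has $(d_i+s_i)(d_i+a_i)$ entries. The $(\xi_i,\xi_i)$ block of (12) reads

$$\Psi_{11}A_{Ki}+\Psi_{12}C_{Ki}-A_{Ki}\Psi_{11}=B_{Ki}\Psi_{21}.$$

By (15), these are $d_i^2$ independent relations among the entries. So the condition $\Psi=0$ has codimension at most

$$(a_i+s_i)d_i+a_is_i\le pd_i+e_id_i+pa_i$$

in the space of multipliers.

Let $i\notin\mathcal N$. Since the columns of $\Omega E_i$ lie in $\mathcal V\oplus\mathbb R^p$, this matrix has $(\alpha+p)(d_i+a_i)$ coordinates. The $\xi_i$ columns of (12) give $\alpha d_i$ relations among them. These are independent by (15), with $\tilde A$ the restriction of $\Phi_{XX}$ to $\mathcal V$. So even the stronger condition $\Omega E_i=0$ has codimension at most $pd_i+a_i\alpha+pa_i$.

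A station outside $\mathcal N$ contributes exactly $a_i$ to $\omega$. By Lemma 8, the total codimension is at most

$$pd+pn_u+\Big(\omega+\max_ie_i\Big)\alpha\ \le\ p(\nu+d)+(m-p)\alpha.$$

Comparison with (14) shows that the stationary multipliers have dimension at least $mp$. This contradicts Lemma 10. ∎

It remains to pass from one missing closed-loop map to nonconvexity.

**Lemma 12.** *Suppose $n_u\ge m$ and $n_y\ge p$. For almost every plant, if $f(P,S)$ is convex, then $f(P,S)=\mathcal R_{\rm pr}^{m\times p}$.*

**Proof.** If only station $i$ is active, the one nonzero block of $K(I-P_{22}K)^{-1}$ can be any proper matrix. Averaging over the stations shows that a convex $f(P,S)$ contains $P_{11}+\mathcal M$, where $\mathcal M=\{P_{12}VP_{21}\mid V\in S\}$.

Let $r$ be the largest rank of $V\mapsto JVH$ on block-diagonal $V$, over all constant $J,H$. The bound $r$ is expressed by polynomial identities, so it holds over every extension field of $\mathbb R$. For almost every plant, $r$ is attained at $(D_{12},D_{21})$, and these matrices have ranks $m$ and $p$. If $r=mp$, then $\mathcal M=\mathcal R_{\rm pr}^{m\times p}$ and we are done.

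Suppose $r<mp$. Regard $K\mapsto f(P,K)-P_{11}$ as a rational map of block-diagonal matrices over the field $\mathcal R$. Its differential is

$$\dot K\mapsto P_{12}(I-KP_{22})^{-1}\dot K(I-P_{22}K)^{-1}P_{21},$$

which has rank at most $r$. The Zariski closure of its image is thus irreducible and has dimension at most $r$. If $f(P,S)$ is convex, this closure contains the $r$-dimensional span of $\mathcal M$, and so equals it.

Take $K=tV$ with $V$ constant. The coefficient of $t^2$ shows that $P_{12}VP_{22}VP_{21}$ lies in this span. Divide by $\lambda$ and evaluate at $0$. Since the rank is still $r$ there, we obtain

$$D_{12}V(C_2B_2)VD_{21}\in\{D_{12}V'D_{21}\mid V'\text{ block diagonal}\}\qquad\text{for all }V. \tag{16}$$

For fixed $D_{12},D_{21}$, this is a linear condition on $C_2B_2$. Every matrix unit outside the diagonal blocks can be written as $VGV$, where $V$ is block diagonal with two nonzero entries and $G$ has one. If (16) held for all values of $C_2B_2$, we would therefore have $r=mp$. So (16) fails, and $f(P,S)$ is not convex, for almost every plant. ∎

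### 4.4 The Threshold

We can now state the main result.

**Theorem 13.** *Consider plants (2) of a fixed order $\nu\ge n_u$, under block-diagonal proper rational control, and define $\omega,\delta$ by (1). The following hold for almost every plant.*

*i) If $m\le\omega-\delta$, then $f(P,S)=\mathcal R_{\rm pr}^{m\times p}$. This is the centralized set, so $(P,S)$ is internally QI.*

*ii) If $m\le\omega-4\delta$ and some station has more than $p$ sensors, then the stabilizing controllers in $S$ achieve exactly $\mathcal R_{\rm st}^{m\times p}$, as do the centralized stabilizing controllers.*

*iii) If $m\ge\omega+\delta$, then $0\notin f(P,S)$. If also $n_u\ge m$ and $n_y\ge p$, then $f(P,S)$ is not convex, and $(P,S)$ is not internally QI.*

**Proof.** For item i, trim the stations, and apply Lemma 4 and Theorem 3 with identity weights. The trimmed controllers already achieve every proper map. Item ii follows from Theorem 7, since a stabilizing controller always gives a stable map. Item iii follows from Theorem 11 and Lemma 12. ∎

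For many identical stations, no undecided range remains.

**Corollary 14.** *Suppose every station has $a$ actuators and $s$ sensors, that $N\ge\min(m,p)\,(m+p+a+s)$, and that $\nu\ge N\max(a,s)$. If*

$$a+s>\min(m,p),$$

*then almost every plant (2) is internally QI. Otherwise, almost every plant has a nonconvex set of closed-loop maps.*

**Proof.** Transposing the plant and controller exchanges $(a,m)$ with $(s,p)$, so we may assume $p\le m$. If $a+s>p$, then $\omega\ge N/p\ge m+\delta$, and item i applies. Otherwise $\omega=0$ and $\delta=p$, and item iii applies. ∎

## 5 Example Revisited

**Six Stations.** In the example of Section 3, each disturbance enters directly at four stations, which have eight actuators between them. It must be cancelled at the four sensors of the other two stations, and its effect must be assigned at three regulated outputs. This gives seven equations in eight unknowns, whose coefficients form a submatrix of (3). The triple is therefore solvable. By Theorem 3, every plant with these leading coefficients is internally QI, whatever its other dynamics. The same is true of every plant with nearby leading coefficients.

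**Many Stations.** Keep $p=3$ and $a_i=s_i=2$, and let $N$ and $m$ vary. Then $\omega=2N/3$ and $\delta=4$. A centralized controller can generically assign $2N$ outputs. Comparing the $4N$ entries of $K$ with the $3m$ entries of the closed-loop map suggests a decentralized limit of $4N/3$. The true limit is about half of that. For almost every plant, all proper maps are achievable when $m\le2N/3-4$, and the set is nonconvex when $2N/3+4\le m\le2N$.

With a fourth disturbance, $\omega$ drops to zero. For almost every plant, no number of these stations can then decouple four outputs from the disturbances.

**Improper Controllers.** The reductions in [11] do not require properness. Without that requirement, the obstruction for small stations disappears.

**Proposition 15.** *Let $N\ge mp+m(p+1)(2^{p(m+1)}-1)$, with stations of any sizes. For almost every plant (2), every $T\in\mathcal R^{m\times p}$ is achieved by a block-diagonal rational controller, possibly improper, with $I-P_{22}K$ invertible. Hence almost every such plant is internally QI in the original sense of [11].*

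**Proof.** Use one scalar loop at each station. We first consider a plant matrix whose entries are independent indeterminates. We claim that $N_p=m(2^p-1)$ loops suffice to make its closed-loop map zero, with gains that are rational in those entries.

The case $p=0$ is trivial. For the induction, split the loops into groups of sizes $m+N_{p-1}$ and $N_{p-1}$. Apply a unit first disturbance. Solve the square linear system for the inputs $u_i$ of the first group that cancel it at $z$ and at the sensors of the second group. Close the first group with the gains $u_i/y_i$, where $y_i$ are its resulting measurements. These gains are defined and the loop is well-posed, as one sees by setting the couplings within the first group to zero.

The remaining plant has a zero first column. Its other entries are still algebraically independent: each is the corresponding original entry, plus a function of entries outside that block. By induction the second group cancels the other $p-1$ disturbances, and it does not respond to the first. This proves the claim.

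Now set aside $mp$ loops, indexed by pairs $(k,l)$. Treat their inputs $u_{kl}$ as disturbances and their measurements $y_{kl}$ as regulated outputs. Apply the claim, after subtracting the desired constant map, to make the other loops enforce

$$z_k=\sum_l u_{kl},\qquad y_{kl}=w_l.$$

The construction is valid wherever a certain nonzero polynomial in the plant entries does not vanish. For fixed real $\lambda\ne0$ that is not a pole, and injective $B_2$, the matrix $P(\lambda)$ is a surjective affine function of $(C_2,D_{11},D_{12},D_{21})$. So the construction is valid over $\mathcal R$ for almost every plant. Closing the reserved loops with $u_{kl}=T_{kl}y_{kl}$ gives the map $T$. ∎

## 6 Conclusion

Internal quadratic invariance does not require any special structure in the plant. For the plants (2) with $\nu\ge n_u$, block-diagonal proper controllers can generically assign $\omega$ outputs, up to the margin $\delta$. Below that range the problem is equivalent to the centralized one. Above it, with at least $m$ actuators and $p$ sensors, it is generically nonconvex.

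Three questions remain open. We have not located the transition inside the window $|m-\omega|<\delta$. We do not know whether the stability result holds without a station that has more than $p$ sensors. Finally, the converse concerns maps achieved exactly by finite-order controllers, and does not determine their closure in the $\mathcal H_2$ or $\mathcal H_\infty$ norm.
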